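# The Cost of Allocating Taylor Interactions: A Dichotomy and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng et al. showed that fourteen attribution methods differ mainly in the weights with which they allocate Taylor interaction effects, and proposed three principles for a faithful allocation. The principles admit infinitely many other weights. We determine which of them can be computed efficiently, for all rules that ignore the names of the variables. One integer $t$, the *context degree* of the weights, governs the cost. Exact attributions of $n$ variables up to a fixed Taylor order $K$ take $\Theta(n^{t+1})$ model evaluations. On sigmoid networks they take polynomial time if $t$ is bounded, and are #W[1]-hard otherwise. We then determine how far Integrated Gradients can be moved toward the equal split of the Shapley value. The largest fraction of an equal share that can be guaranteed to every variable in an interaction is $\tanh^2\Theta(\sqrt{t^3/K})$, for $1\le t\le K/200$. Hence, under a standard assumption, no polynomial-time rule improves the guarantee of Integrated Gradients by more than a constant factor. On the other hand, 99% of an equal share costs $n^{\Theta(K^{1/3})}$ evaluations, whereas 100% costs $\Theta(n^{\lceil K/2\rceil})$.

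## 1 Introduction

An attribution method divides the output of a neural network among its input variables. Deng et al. [1] described fourteen such methods in a common language. The network is expanded in a Taylor series, and each term is shared among the variables according to some weights. They call an allocation faithful if it leaves little of the series unexplained, gives nothing to variables outside a term, and hands out each term completely.

Two very different allocations pass this test. Integrated Gradients [2] splits a term in proportion to the exponents, so a participant in a term of order $K$ may receive only $1/K$ of it. The Shapley value [3] splits the term equally, which Deng et al. suggest may suit some tasks better. The first is cheap to compute and the second is expensive. It is natural to look for better weights between the two.

However, *existing complexity results do not cover this design space*. They concern indices defined from coalition values, which cannot distinguish $x_1x_2$ from $x_1x_2^9$ (Table 1).

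| Work | Methods covered | Result |
|---|---|---|
| [4] | Shapley value | $\Theta(n^{\lceil K/2\rceil})$ coalition values at order $K$ |
| [5] | SHAP | Equivalent to computing expectations |
| [6] | Cardinality-based indices | Sufficient condition for that equivalence |
| This paper | All anonymous Taylor allocations | Exact evaluation exponent, time dichotomy, optimal evenness |

*Table 1. Results on the cost of exact attribution.*

As a toy example, consider the share of $x_0$ in the terms $x_0x_1x_2$ and $x_0x_1^2$. Integrated Gradients gives it $1/3$ of both. The Shapley value gives it $1/3$ and $1/2$, and so it notices whether the other two factors are the same variable. On the model $x_0x_j(x_{j'}-y)$, the Shapley value of $x_0$ is therefore $1/6$ if $j=j'$ and $0$ otherwise. The attribution performs an equality test. We show that the cost of any anonymous rule is set by the number of such tests that it can perform at once.

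This paper makes three contributions.

- We define the context degree $t$ of an allocation rule and prove that exact attribution takes $\Theta(n^{t+1})$ evaluations (Theorem 1).
- We prove a complexity dichotomy for algorithms that can read the network. Hardness already holds with two hidden layers (Theorem 2).
- We find the best trade-off between context degree and evenness, by an explicit rule and a matching impossibility bound (Theorem 3).

## 2 Related work

### 2.1 Attribution methods and their cost

Lundstrom and Razaviyayn [7] also study attribution through its action on monomials, and they argue for the proportional split. We take no position on which split is preferable. Van den Broeck et al. [5] relate the complexity of SHAP to that of expectations, and Barceló et al. [6] extend this to other power indices.

The closest work is that of Uribarri and Matakos [4]. They determine, with sharp leading constants, how many coalition values exact Shapley values need at each interaction order. Theorem 1 gives the same exponent for the Shapley value, without their constants. It also covers every other anonymous rule and allows queries at arbitrary real points.

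### 2.2 Tools from complexity theory

Expanding a counting problem in a suitable basis and isolating its hardest term follows the dichotomy for graph motif parameters [8]. The dichotomy for immanants [9] is a close analogue of ours. Bläser et al. [10] study the circuit complexity of monomial symmetric polynomials, whereas we apply symmetric weights to the coefficients of an input polynomial. Our evaluation bound is a rank argument of the kind used for Waring rank [11].

The impossibility half of Theorem 3 uses the idea of symmetrization [12]. Its last step combines the Coppersmith–Rivlin inequality with Chebyshev's bound, as in Buhrman et al. [13]. The new step is a symmetrization of exponent patterns. The rate $K^{1/3}\log^{2/3}(1/\varepsilon)$ also occurs as the approximate degree of permutation testing [14]. We know of no reduction between the two problems.

## 3 Classifying allocation rules

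### 3.1 Describing a rule by its context degree

**Preliminaries: Taylor allocations.** After an affine substitution in each coordinate, the baseline is $\mathbf 0$ and the explained input is $\mathbf 1$. The Taylor effect $I(\kappa)$ of [1] is then the coefficient of $x^\kappa$ in the series of $f$. Its order is $|\kappa|=\sum_j\kappa_j$, and its participants are $S_\kappa=\{j:\kappa_j>0\}$. Weights $w$ define the attribution up to order $K$,

$$a_i^K(f)=\sum_{1\le|\kappa|\le K}w_{i,\kappa}\,I(\kappa).\tag{1}$$

If $f$ is a polynomial of degree at most $K$, no residual remains. In general, the first principle of [1] asks that $K$ be taken large.

A *rule* is a choice of weights with $w_{i,\kappa}=0$ for $i\notin S_\kappa$, which is the second principle. It is *faithful* if also $\sum_iw_{i,\kappa}=1$, which is the third. It is *anonymous* if $w_{i,\kappa}$ depends only on $\kappa_i$ and the multiset of the other positive exponents. We exclude the case in which all weights up to order $K$ vanish.

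**Context degree.** Suppose $|\kappa|=k$ and $\kappa_i=m\ge1$. Let $z_p$ be the number of variables $j\ne i$ with $\kappa_j=p$. Then

$$z_1=k-m-\sum_{p\ge2}p\,z_p.\tag{2}$$

The *context* of $i$ is the vector $z=(z_2,z_3,\dots)$. It ranges over the set $\mathcal Z_{k-m}$ of nonnegative integer vectors with $\sum_{p\ge2}pz_p\le k-m$. An anonymous rule is a family of functions $W_{k,m}$ on these sets, with $w_{i,\kappa}=W_{k,m}(z)$.

The ***context degree*** $t_w(K)$ is the least $t\ge0$ such that each $W_{k,m}$ with $k\le K$ agrees on $\mathcal Z_{k-m}$ with a polynomial of total degree at most $t$.

**Proposition 1.** *(Proof in Appendix A) Every anonymous rule has $t_w(K)\le\lfloor(K-1)/2\rfloor$, and the Shapley value attains this bound. A faithful anonymous rule has $t_w(K)=0$ if and only if it equals Integrated Gradients up to order $K$.*

Thus the two standard allocations sit at opposite ends of the scale (Table 2).

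| Methods | Weight for $i\in S_\kappa$ | Context degree |
|---|---|---|
| Occlusion-1, Prediction Difference | $1$ | $0$ |
| Integrated and Expected Gradients, DeepLIFT Rescale | $\kappa_i/\lvert\kappa\rvert$ | $0$ |
| The rule $w^{(t)}$ of Section 4 | Eq. (4) | $\le t$ |
| Shapley value, Deep SHAP | $1/\lvert S_\kappa\rvert$ | $\lfloor(K-1)/2\rfloor$ |

*Table 2. The weights of existing methods are from [1]. They refer to one baseline and, for back-propagation methods, to one layer.*

### 3.2 The number of model evaluations

Consider deterministic algorithms that evaluate $f$ at adaptively chosen points of $\mathbb R^n$. Let $Q_w(n,K)$ be the least number of evaluations that suffices to output $a_1^K(f),\dots,a_n^K(f)$ for every polynomial $f$ of degree at most $K$.

**Theorem 1.** *(Proof in Appendix A) Let $w$ be an anonymous rule, $t=t_w(K)$ and $n\ge K$. Then*

$$\left\lfloor\frac{n-K}{t+1}\right\rfloor^{t+1}\le Q_w(n,K)\le\binom n{t+1}\binom{K+t+2}{t+2}.$$

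Theorem 1 gives $Q_w=\Theta(n^{t+1})$ for fixed $K$. In particular, Integrated Gradients is the only faithful anonymous rule that can be computed from $o(n^2)$ evaluations.

### 3.3 Running time on a given network

An algorithm that reads the network weights might do better. To keep all quantities rational, we use the shifted sigmoid

$$\sigma(u)=\operatorname{sigmoid}(u+\ln2)-2/3.$$

A *sigmoid network* is a multilayer perceptron with activation $\sigma$, rational weights, no further biases and a linear output. Let $L$ be the length of its description.

A rule is *explicit* if its weights are rational and can be computed from the positive exponents in time polynomial in $|\kappa|$. The problem $\mathrm{Attr}(w)$ takes a sigmoid network $f$, an index $i$ and an order $K$ in unary, and asks for $a_i^K(f)$.

**Theorem 2.** *(Proof in Appendix A) Let $w$ be an explicit anonymous rule.*

1. *If $t_w$ is bounded, then $\mathrm{Attr}(w)$ is solvable in polynomial time. For any $w$ and fixed $K$, time $n^{t_w(K)}L^{O(1)}$ suffices.*
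2. *If $t_w$ is unbounded, then $\mathrm{Attr}(w)$ is #W[1]-hard with parameter $K$, even with two hidden layers.*
3. *Assume the Exponential Time Hypothesis (ETH). There are absolute constants $\alpha>0$ and $t_0$ with the following property. For every fixed $K$ with $t=t_w(K)\ge t_0$, no algorithm decides whether $a_i^K(f)=0$ in time $O(L^{\alpha t/\log t})$, even with two hidden layers.*
4. *If $t_w(K)\ge K^\delta$ for some $\delta>0$ and all large $K$, then $\mathrm{Attr}(w)$ is #P-hard under polynomial-time Turing reductions with polynomial advice.*

Theorem 2 leaves no rule unclassified. Assuming FPT $\ne$ #W[1], which follows from ETH, an explicit anonymous rule is tractable exactly when its context degree is bounded.

The most obvious way to interpolate between the two standard rules, such as using $\sqrt{\kappa_i}$ in place of $\kappa_i$, is already hard.

**Corollary 1.** *(Proof in Appendix A) Let $w_{i,\kappa}=g(\kappa_i)/\sum_{j\in S_\kappa}g(\kappa_j)$ for $i\in S_\kappa$, where $g$ takes positive rational values and $g(1)=1$. Unless $g(p)=p$ for all $p$, the problem $\mathrm{Attr}(w)$ is #P-hard, with no advice needed.*

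## 4 Evaluating how even an allocation can be

### 4.1 Evenness of a faithful rule

We define the ***evenness*** of a faithful rule as

$$\gamma_w(K)=\min\{\,|S_\kappa|\,w_{i,\kappa}:\ |\kappa|\le K,\ i\in S_\kappa\}.$$

This is the fraction of an equal share that every participant is guaranteed. It is at most $1$, with equality only for the Shapley weights. Integrated Gradients has evenness $2/K$ for $K\ge2$, attained on $x_1x_2^{K-1}$. A rule of evenness $1-\varepsilon$ splits a $1-\varepsilon$ portion of every effect equally and distributes the rest with nonnegative weights.

Let $\Gamma(K,t)$ be the supremum of $\gamma_w(K)$ over faithful anonymous rules with $t_w(K)\le t$.

### 4.2 The cube-root law

Fix $t\ge1$, and let $T_t$ be the Chebyshev polynomial of degree $t$. For $k>t+1$, put

$$R_k(s)=\frac{1+T_t\!\left(\frac{k+t+1-2s}{k-t-1}\right)}{1+T_t\!\left(\frac{k+t+1}{k-t-1}\right)}.\tag{3}$$

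For $k=|\kappa|$, $s=|S_\kappa|$ and $i\in S_\kappa$, define

$$w^{(t)}_{i,\kappa}=\begin{cases}\dfrac1s,&s\le t+1,\\[2mm]\dfrac{1-R_k(s)}s+R_k(s)\,\dfrac{\kappa_i}k,&s>t+1.\end{cases}\tag{4}$$

As an example, $t=1$ gives $R_k(s)=1-s/k$. The term $x_1x_2x_3^8$ is then split as $(0.17,0.17,0.66)$, against $(0.1,0.1,0.8)$ under Integrated Gradients.

**Theorem 3.** *(Proof in Appendix B) For every $t\ge1$, the rule $w^{(t)}$ is explicit, faithful, anonymous and nonnegative. For every $K$, its context degree is at most $t$ and its evenness is at least $\tanh^2\sqrt{t^3/K}$. Moreover, there is an absolute constant $C$ such that, for $1\le t\le K/200$,*

$$\tanh^2\!\Big(\sqrt{t^3/K}\Big)\ \le\ \Gamma(K,t)\ \le\ \tanh^2\!\Big(C\sqrt{t^3/K}\Big).$$

Theorem 3 shows that $w^{(t)}$ is optimal up to a constant factor in $t$. The cube has two sources. The Chebyshev polynomial raises the smallest weight from $1/K$ to about $t^2/K$. Terms with at most $t+1$ participants are split exactly, so the remaining terms have equal shares below $1/t$. The upper bound on $\Gamma$ says that no further use of the exponents helps.

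### 4.3 Connections between evenness and cost

**Corollary 2.** *(Proof in Appendix B) The following hold for faithful anonymous rules.*

1. *Assume FPT $\ne$ #W[1]. If $w$ is explicit and $\mathrm{Attr}(w)$ is solvable in polynomial time, then $\gamma_w(K)=O(1/K)$. Conversely, for each constant $c$, some such rule has $\gamma_w(K)\ge c/K$ for all large $K$.*
2. *If $w$ is explicit and $\gamma_w(K)\ge K^{\delta-1}$ for some $\delta>0$ and all large $K$, then $\mathrm{Attr}(w)$ is #P-hard in the sense of Theorem 2(4).*
3. *Let $K\ge5$, $n\ge K^2$ and $2^{-K}\le\varepsilon\le1/2$. With absolute implied constants and no complexity assumption,*

$$\min_{w:\ \gamma_w(K)\ge1-\varepsilon}Q_w(n,K)=n^{\Theta\left(K^{1/3}\log^{2/3}(1/\varepsilon)\right)}.$$

**Scope.** The lower bounds concern exact values of Eq. (1). Theorem 2(3) also excludes multiplicative approximation. They do not exclude additive approximation by sampling.

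Anonymity is essential. Averaging marginal contributions over polynomially many suitable orderings of the variables gives a faithful and nearly even rule, as with approximately min-wise independent permutations [15]. Such a rule treats symmetric variables unequally.

## 5 Conclusion

The context degree determines the cost of every anonymous allocation of Taylor interaction effects. Among faithful anonymous rules computable in polynomial time, Integrated Gradients has the best possible order of evenness, assuming FPT $\ne$ #W[1]. Beyond polynomial time, an almost equal split has evaluation exponent $\Theta(K^{1/3})$, compared with $\lceil K/2\rceil$ for the exactly equal split. The constant $C$ in Theorem 3 and the logarithm in Theorem 2(3) are not known to be optimal.

## Appendix A

We write $a_i$ for $a_i^K$ and $[q]$ for $\{1,\dots,q\}$.

**The Newton expansion.** The set $\mathcal Z_{k-m}$ is closed under decreasing coordinates. Binomial inversion therefore gives, on this set,

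$$W_{k,m}(z)=\sum_{\mu\in\mathcal Z_{k-m}}d^{k,m}_\mu\prod_{p\ge2}\binom{z_p}{\mu_p},\qquad d^{k,m}_\mu=\sum_{\nu\le\mu}(-1)^{|\mu|-|\nu|}\,W_{k,m}(\nu)\prod_{p\ge2}\binom{\mu_p}{\nu_p},\tag{5}$$

where $|\mu|=\sum_p\mu_p$. The coefficient $d_\mu^{k,m}$ is a $|\mu|$-fold finite difference, so it vanishes if $W_{k,m}$ agrees with a polynomial of degree below $|\mu|$. Hence

$$t_w(K)=\max\{|\mu|:\ d_\mu^{k,m}\ne0,\ 1\le m\le k\le K\}.\tag{6}$$

### Proof of Proposition 1

Every $\mu\in\mathcal Z_{k-m}$ has $2|\mu|\le K-1$, which gives the upper bound. For the Shapley value, $W_{K,1}(z_2,0,\dots)=1/(K-z_2)$. For $t=\lfloor(K-1)/2\rfloor$, its $t$-th difference at $0$ is $t!/\prod_{h=0}^t(K-h)\ne0$.

If $t_w(K)=0$, each $W_{k,m}$ with $k\le K$ is constant. Complete allocation of a product of $k$ distinct variables gives $W_{k,1}=1/k$. Complete allocation of the term of order $k$ with exponents $(m,1,\dots,1)$ then gives $W_{k,m}=m/k$. The converse is immediate. ∎

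### The equality test

**Lemma 1.** *Let $t=t_w(K)$. There are integers $m\ge1$, $r\ge0$ and $p_1,\dots,p_t\ge2$ with $m+r+\sum_lp_l\le K$, and a number $D\ne0$, with the following property. Take distinct variables $x_0$ and $x_{l,j}$, for $l\in[t]$ and $0\le j\le q$. Let $B$ be a product of $r$ further distinct variables. Then, for all $\mathbf j,\mathbf j'\in[q]^t$,*

$$a_0\Big(x_0^mB\prod_{l=1}^tx_{l,j_l}^{p_l-1}\big(x_{l,j'_l}-x_{l,0}\big)\Big)=D\cdot\mathbb 1[\mathbf j=\mathbf j'].\tag{7}$$

*Proof.* By Eq. (6), there are $k,m,\mu$ with $|\mu|=t$ and $d^{k,m}_\mu\ne0$. Fix $k$ and $m$, and choose such a $\mu$ with $\sum_pp\mu_p$ minimal. Let $p_1,\dots,p_t$ list each $p$ exactly $\mu_p$ times, and set $r=k-m-\sum_lp_l$.

Suppose $j_l\ne j_l'$ for some $l$. Exchanging $x_{l,j'_l}$ and $x_{l,0}$ negates the polynomial in Eq. (7). By anonymity, it leaves $a_0$ unchanged. So $a_0=0$.

Suppose $\mathbf j=\mathbf j'$. Let $e_p$ be the unit vector of the coordinate $z_p$ for $p\ge2$, and let $e_1=0$. Expanding the product shows that $a_0$ equals

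$$D=\sum_{A\subseteq[t]}(-1)^{t-|A|}\,W_{k,m}\Big(\sum_{l\in A}e_{p_l}+\sum_{l\notin A}e_{p_l-1}\Big).\tag{8}$$

Let $P$ be the polynomial in Eq. (5). Then $D$ is a $t$-fold difference of $P$ in the directions $v_l=e_{p_l}-e_{p_l-1}$. Since $\deg P=t$, it equals the constant $\partial_{v_1}\cdots\partial_{v_t}P$. Also, $\partial^\nu P=d^{k,m}_\nu$ for $\nu\in\mathcal Z_{k-m}$ with $|\nu|=t$.

Expand this derivative multilinearly. Choosing $e_{p_l}$ for every $l$ gives $d^{k,m}_\mu$. Any other choice either contains $e_1=0$ or gives $\pm d^{k,m}_\nu$ with $|\nu|=t$ and $\sum p\nu_p<\sum p\mu_p$. The latter vanishes by minimality. Thus $D=d^{k,m}_\mu\ne0$. ∎

### Proof of Theorem 1

**Upper bound.** The product $\prod_p\binom{z_p}{\mu_p}$ counts the sets $U\not\ni i$ that consist of $\mu_p$ variables of exponent $p$ for each $p\ge2$. Substituting Eq. (5) into Eq. (1) gives

$$a_i(f)=\sum_{1\le m\le k\le K}\ \sum_{\substack{U\not\ni i\\|U|\le t}}\ \sum_\eta d^{k,m}_{\mu(\eta)}\sum_{\substack{|\kappa|=k,\ \kappa_i=m\\\kappa|_U=\eta}}I(\kappa).\tag{9}$$

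Here $\eta:U\to\{2,3,\dots\}$ has total $|\eta|\le k-m$, and $\mu(\eta)$ records how often it takes each value.

Set all variables outside $U\cup\{i\}$ equal to one variable $y$. The innermost sum in Eq. (9) is the coefficient of $x_i^mx_U^\eta y^{k-m-|\eta|}$ in this restriction of $f$.

It therefore suffices to know the $\binom n{t+1}$ restrictions that keep $t+1$ variables free and identify the rest. Each is a polynomial of degree at most $K$ in at most $t+2$ variables, and can be interpolated from $\binom{K+t+2}{t+2}$ values.

**Lower bound.** Let $\xi_1,\dots,\xi_Q$ be the points queried when $f=0$. Every polynomial of degree at most $K$ that vanishes at these points produces the same run, so its attributions are zero. By linear algebra, there are numbers $c_{ih}$ such that $a_i(f)=\sum_hc_{ih}f(\xi_h)$ for all $f$ of degree at most $K$.

Let $q=\lfloor(n-K)/(t+1)\rfloor$. Take the variables of Lemma 1, with $x_0$ replaced by $q$ distinct variables $x_1,\dots,x_q$. This uses $(t+1)q+t+r\le n$ variables. For $i\in[q]$, define

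$$F_{i,\mathbf j}=x_i^mB\prod_lx_{l,j_l}^{p_l-1},\qquad G_{\mathbf j'}=\prod_l(x_{l,j'_l}-x_{l,0}).$$

Consider the matrix with rows $(i,\mathbf j)$, columns $(i',\mathbf j')$ and entries

$$a_{i'}(F_{i,\mathbf j}G_{\mathbf j'})=\sum_{h=1}^QF_{i,\mathbf j}(\xi_h)\cdot c_{i'h}G_{\mathbf j'}(\xi_h).$$

The right side shows that its rank is at most $Q$. Entries with $i\ne i'$ vanish by the second principle. By Lemma 1, the matrix is thus $D$ times the identity of size $q^{t+1}$. ∎

### Proof of Theorem 2

**Part 1.** Use Eq. (9), which holds equally for power series. For each of the $O(n^t)$ sets $U$, propagate the restricted series through the network, truncating at order $K$. Each neuron stores at most $(K+1)^{t+2}$ coefficients.

The Taylor coefficients $\sigma_1,\dots,\sigma_K$ of $\sigma$ are rational and computable in polynomial time. Every neuron vanishes at $\mathbf 0$. Induction on the depth $\ell$ then bounds the bit length of a coefficient of order $k$ by $k\ell\cdot\mathrm{poly}(L,K)$. Finally, Eq. (5) gives the required $d_\mu^{k,m}$ from $K^{O(t+1)}$ weights. Both claims follow.

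The hardness proofs share two steps.

**First step: attribution counts labelings.** Let $H$ be a graph with at most $t=t_w(K)$ edges and no isolated vertices. Number the edges by distinct elements of $[t]$ and orient them arbitrarily. Each vertex $v$ has an explicit table $Y_v$ of allowed labelings of its incident edges by $[q]$. Let $Z$ be the number of labelings of all edges that every vertex allows. With the data of Lemma 1, put

$$g_v=\sum_{\mathbf j\in Y_v}\ \prod_{l\text{ leaves }v}x_{l,j_l}^{p_l-1}\prod_{l\text{ enters }v}(x_{l,j_l}-x_{l,0}),$$

$$f=x_0^mB\ \prod_vg_v\prod_{l\in[t]\text{ unused}}x_{l,1}^{p_l-1}(x_{l,1}-x_{l,0}).\tag{10}$$

Expanding $\prod_vg_v$ chooses one row from each table. By Eq. (7), a choice contributes $D$ if the two ends of every edge agree on its label, and $0$ otherwise. Hence

$$a_0(f)=DZ.\tag{11}$$

**Second step: realizing $f$ by a network.** Write $\omega=2e^u$. By induction on $k\ge1$,

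$$\sigma^{(k)}(u)=\frac{\omega A_k(\omega)}{(1+\omega)^{k+1}},$$

where $A_k$ is an integer polynomial with constant term $1$. Thus $A_k(2)$ is odd, and $\sigma_k\ne0$.

The matrix $(h^k)_{h,k\in[K]}$ is invertible. So for each $e\in[K]$ we can compute rationals $\beta_h$ with

$$\sum_{h=1}^K\beta_h\,\sigma(hu)=u^e+O(u^{K+1}).$$

All neurons vanish at $\mathbf 0$. Consequently, $K$ neurons compute the $e$-th power of any linear combination of the previous layer, up to terms of order above $K$. Such terms do not affect Eq. (1). Products are obtained from

$$u_1\cdots u_e=\frac1{2^ee!}\sum_{\epsilon\in\{\pm1\}^e}\epsilon_1\cdots\epsilon_e\Big(\sum_l\epsilon_lu_l\Big)^e.$$

Eq. (10) is a product of at most $K$ sums of products of at most $K$ linear forms. If this expression has length $M$, we can construct either of two networks that agree with $f$ up to order $K$:

- **(a)** one with two hidden layers, in time $2^{O(K)}M^{O(1)}$, by forming each product at once;
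- **(b)** one of depth $O(\log K)$, in time $(KM)^{O(1)}$, by multiplying two factors at a time and using $e=1$ to carry values forward.

**Part 2.** Counting $h$-cliques is #W[1]-hard [16]. Given $h\ge2$ and a graph $G$ on $[q]$, search for a $K$ with $t_w(K)\ge h(h-1)$ and compute the data of Lemma 1. The time for this depends only on $h$.

Let $H$ be the complete graph on $h$ vertices with every edge subdivided once. An original vertex requires all its labels to be equal. A subdividing vertex requires its two labels to be adjacent in $G$. Each table has at most $q^2$ rows, and $Z$ is $h!$ times the number of $h$-cliques. Eq. (11) and network (a) give the reduction.

**Part 3.** We use the following theorem of Marx [17], in the form of [18, Theorem 1.1]. Under ETH, there are $\alpha_0>0$ and graphs $H_h$, with $h$ vertices and maximum degree $3$, for which the following problem has no $O(q^{\alpha_0h/\log h})$ algorithm. The input is a $q$-vertex graph colored by $V(H_h)$. The question is whether it contains a copy of $H_h$ with each vertex $v$ mapped to a vertex of color $v$.

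Take $h=\lfloor t/3\rfloor$. Isolated vertices of $H_h$ can be checked separately and removed. Subdividing the remaining graph gives at most $3h\le t$ edges. Use the tables of Part 2, and also require the label at each original vertex $v$ to have color $v$. Then a copy exists if and only if $a_0(f)\ne0$.

For fixed $K$, network (a) is built in time $O(q^c)$ with $c$ absolute. An algorithm as in Part 3 would therefore solve the problem in time $O(q^c+q^{c\alpha t/\log t})$. This is a contradiction for small $\alpha$ and large $t_0$.

**Part 4.** Counting perfect matchings is #P-hard [19]. Given a graph $H$ without isolated vertices, choose $K$ polynomial in $|E(H)|$ with $t_w(K)\ge|E(H)|$. The advice is the tuple $(m,r,p_1,\dots,p_t)$ of Lemma 1.

Take $q=2$, and let each vertex require exactly one incident label $2$. Then $Z$ counts perfect matchings. One query on network (b) returns $DZ$. A second query, with the empty graph in place of $H$, returns $D$. ∎

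### Proof of Corollary 1

Let $p\ge2$ be least with $g(p)\ne p$, and put $c=g(p)-p$. For any $t$, take $m=1$, $r=0$, $p_1=\dots=p_t=p$ and $K=pt+1$. The derivation of Eqs. (7) and (8) used only anonymity, so they hold for these data.

Since $g(p-1)+g(1)=p$, the weight in Eq. (8) is $1/(K+c|A|)$. Therefore

$$D=\sum_{h=0}^t(-1)^{t-h}\binom th\frac1{K+ch}=\frac{(-c)^t\,t!}{\prod_{h=0}^t(K+ch)}\ne0.$$

The reduction of Theorem 2(4) now runs with $t=|E(H)|$ and needs no advice. ∎

## Appendix B

### Proof of Theorem 3

Put $\theta=\sqrt{t^3/K}$. We will use the identity

$$T_h\Big(\frac{b+a}{b-a}\Big)=\cosh\big(2h\operatorname{artanh}\sqrt{a/b}\big),\qquad0<a<b.\tag{12}$$

**First step: the evenness of $w^{(t)}$.** The rule is explicit and anonymous by definition. Its weights sum to $1$ in both cases of Eq. (4).

Let $t+1<s\le k\le K$. The argument of $T_t$ in the numerator of Eq. (3) lies in $[-1,1]$. By Eq. (12) and $\operatorname{artanh}y\ge y$,

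$$0\le R_k(s)\le\cosh^{-2}\!\Big(t\operatorname{artanh}\sqrt{(t+1)/k}\Big)\le\cosh^{-2}\theta.$$

Hence $s\,w^{(t)}_{i,\kappa}\ge1-R_k(s)\ge\tanh^2\theta$. For $s\le t+1$ we have $s\,w^{(t)}_{i,\kappa}=1$. This also proves nonnegativity.

**Second step: the context degree of $w^{(t)}$.** Fix $k$ and $m$. By Eq. (2), both $z_1$ and $s=1+\sum_{p\ge1}z_p$ are affine functions of the context. Since $R_k(0)=1$, the second line of Eq. (4) is a polynomial of degree at most $t$ in $s$, and hence in $z$. (If $k\le t+1$, use the zero polynomial instead.)

The function $W_{k,m}$ differs from this polynomial only at contexts $z^*$ with $\sum_{p\ge1}z_p^*\le t$. The indicator of such a context is

$$\prod_{p\ge1}\binom{z_p}{z^*_p}.$$

Indeed, this product is nonzero only if $z_p\ge z_p^*$ for all $p\ge1$. Since $\sum_{p\ge1}pz_p=\sum_{p\ge1}pz^*_p$, that forces $z=z^*$, where the product is $1$. The indicator has degree at most $t$, so $W_{k,m}$ does too. This proves the claims about $w^{(t)}$ and the lower bound on $\Gamma$.

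**Third step: reducing an arbitrary rule to one variable.** Now let $w$ be any faithful anonymous rule with $t_w(K)\le t$, where $1\le t\le K/200$. Write $\gamma=\gamma_w(K)$, and set

$$h=t+1,\qquad\Lambda=\lfloor K/(2h)\rfloor\ge K/(4h),\qquad a=10h,\qquad b=\lfloor K/2\rfloor.$$

For each integer $s\in[a,b]$, we construct a random term of order $K$ with exactly $s$ participants. Draw $(y_1,\dots,y_h)$ uniformly from the tuples in $[\Lambda]^h$ with

$$y_1+\dots+y_h\equiv K-s\pmod\Lambda.$$

Any values of $t$ coordinates extend uniquely to such a tuple. So any $t$ coordinates are independent and uniform on $[\Lambda]$, *whatever the value of $s$*. Put

$$F=\frac{K-s-\sum_ly_l}{\Lambda},\qquad u=s-h-F.$$

Since $\sum_ly_l\le K/2\le K-s$, the number $F$ is an integer with $0\le F\le K/\Lambda\le4h$. Hence $u\ge s-5h\ge s/2$.

Let $\kappa$ consist of the $h$ exponents $y_l+1$, together with $F$ exponents equal to $\Lambda+1$ and $u$ exponents equal to $1$. Then $|S_\kappa|=s$ and $|\kappa|=s+\sum_ly_l+F\Lambda=K$. Each variable of exponent $1$ has the context

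$$z_p=\sum_{l=1}^h\mathbb 1[y_l=p-1]+\mathbb 1[p=\Lambda+1]\,F,\qquad p\ge2.$$

Every $z_p$ is an affine function of $s$ plus a sum of functions of a single $y_l$. Since $W_{K,1}$ has degree at most $t$, the weight $W=W_{K,1}(z)$ is a sum of terms $s^j\varphi(y)$. In each term, $j\le t$, and $\varphi$ is a function of at most $t$ coordinates that does not involve $s$. The mean of $\varphi$ is the same for every $s$. Therefore

$$\mathbb E\,W=\pi(s)\quad\text{for all integers }s\in[a,b],$$

where $\pi$ is a single polynomial of degree at most $t$.

All $s$ participants receive at least $\gamma/s$, and the weights sum to $1$. The $u$ variables of exponent $1$ each receive $W$. Thus

$$0\le u\,(W-\gamma/s)\le1-\gamma.$$

With $u\ge s/2$, this gives $\gamma\le sW\le2-\gamma$. Taking expectations, the polynomial $R(s)=1-s\pi(s)$ satisfies

$$\deg R\le h,\qquad R(0)=1,\qquad|R(s)|\le1-\gamma\ \text{ for all integers }s\in[a,b].\tag{13}$$

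**Fourth step: bounding the growth of $R$.** Let $\ell=b-a$ and $M=\max_{[a,b]}|R|$. From $h\le2t$ and $t\le K/200$ we have

$$a\le20t\le0.1K,\qquad b\ge0.4K,\qquad\ell\ge0.3K\ge h.$$

We claim that, for an absolute constant $C_0\ge2$,

$$M\le(1-\gamma)\exp(C_0h^2/\ell).\tag{14}$$

Suppose first that $h^2\le\ell/2$. Markov's inequality gives $|R'|\le2h^2M/\ell$ on $[a,b]$. Every point of $[a,b]$ is within $1/2$ of an integer in it, so $M\le1-\gamma+h^2M/\ell$. This yields Eq. (14) with constant $2$.

For $h^2>\ell/2$, we use the theorem of Coppersmith and Rivlin [20]. There are absolute constants $c_1,c_2$ such that a polynomial of degree at most $h\le\ell$ that is bounded by $1$ in absolute value on $\{0,\dots,\ell\}$ is bounded by $c_1\exp(c_2h^2/\ell)$ on $[0,\ell]$. Since $h^2/\ell>1/2$, the factor $c_1$ can be absorbed into the exponent. This proves Eq. (14).

The extremal property of Chebyshev polynomials gives $|R(0)|\le M\,T_h\big(\frac{b+a}{b-a}\big)$. We have $a/b\le50t/K\le1/4$, and $\operatorname{artanh}y\le4y/3$ on $[0,1/2]$. By Eqs. (12) and (13),

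$$1\le M\cosh(38\,\theta).$$

Furthermore,

$$h^2/\ell\le14\,t^2/K\le14\min(\theta^2,\theta)\le35\ln\cosh\theta.$$

Convexity of $\ln\cosh$ gives $(\cosh\theta)^c\le\cosh(c\theta)$ for $c\ge1$. Combining these bounds with Eq. (14),

$$1\le(1-\gamma)\cosh(35C_0\theta)\cosh(38\theta)\le(1-\gamma)\cosh^2(C\theta),\qquad C=35C_0.$$

Hence $\gamma\le\tanh^2(C\theta)$. ∎

### Proof of Corollary 2

**Part 1.** By Theorem 2(2), polynomial time forces $t_w(K)\le t$ for some constant $t\ge1$. Theorem 3 then gives $\gamma_w(K)\le C^2t^3/K$ for $K\ge200t$. Conversely, $\mathrm{Attr}(w^{(t)})$ takes polynomial time by Theorem 2(1), and $\liminf_{K\to\infty}K\gamma_{w^{(t)}}(K)\ge t^3$.

**Part 2.** For large $K$, the evenness exceeds $2/K$, so $t=t_w(K)\ge1$ by Proposition 1. By Theorem 3, either $t>K/200$ or $C^2t^3\ge K^\delta$. Theorem 2(4) applies.

**Part 3.** Put $\tau=K^{1/3}\ln^{2/3}(1/\varepsilon)$, so that $1\le\tau\le K$. The rule $w^{(t)}$ has evenness at least $1-\varepsilon$ once $\sqrt{t^3/K}\ge\ln(2/\sqrt\varepsilon)$. This holds for some $t=O(\tau)$.

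Conversely, suppose $\gamma_w(K)\ge1-\varepsilon$. Since $1-\varepsilon>2/K$, we have $t=t_w(K)\ge1$. If $t>K/200$, then $t>\tau/200$. Otherwise, Theorem 3 gives $1/\varepsilon\le\exp(2C\sqrt{t^3/K})$, and again $t=\Omega(\tau)$.

Finally, let $n\ge K^2\ge25$. Since $t+1\le K$, we have $\lfloor(n-K)/(t+1)\rfloor\ge\sqrt n-2\ge n^{1/3}$. Theorem 1 then gives

$$n^{(t+1)/3}\le Q_w(n,K)\le n^{2t+3}$$

for every anonymous rule of context degree $t$, and the claim follows. ∎
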